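# Human–AI Hypothesis Testing on a Hard Budget: Attainable Error Exponents and the Price of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI judge can lower the cost of testing a population rate, but its accuracy is rarely known in advance. When cost is controlled in expectation, existing results suggest that learning the judge is asymptotically free. We show that this fails under a hard budget, and we determine the price.

First, any policy that matches the error exponents of human-only testing when the judge is uninformative cannot improve them for any noisy judge, however accurate and cheap. Second, we give a criterion, involving a single item, for attaining a prescribed error exponent at every judge simultaneously. It is sufficient, necessary up to a factor of two, and exactly necessary for guarantees that survive the pooling of independent runs. A policy called TEMPER attains it and learns the judge during the test. Third, we solve the single-run problem for equal error levels and close hypotheses. To profit from good judges at error level $e^{-L}$, a policy must give up $C(f)L$ units of budget, to leading order, at an unprofitable judge $f$. The constant $C(f)$ is the value of an explicit convex program, and one policy pays exactly this at all unprofitable judges.

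## 1. Introduction

A safety review or a chart audit usually has a spending cap. Within the cap, an evaluator can buy human labels, buy reports from AI judges, and send scored items to a human. The evaluator seldom knows how good the judges are on the population at hand, so the same money must pay for finding that out and for running the test.

Ham et al. (2026) study the test of $p=p_0$ against $p=p_1$ with these nested actions. They minimize *expected* cost and give a first-order optimal policy for a known judge. For an unknown judge and error levels near $e^{-L}$, they show that a pilot of size $m\approx L^{2/3}$ preserves that cost. Their guarantee is conditional on a good pilot, and their unconditional error bound carries an additional term $m^{-2}$. They ask how to learn the judge within the main experiment, and how to treat composite hypotheses and several judges.

We address these questions when the budget must hold on every sample path. A policy charged in expectation can recover from a misleading start by sampling longer, because such starts are rare. A policy with a cap cannot, and rare starts determine its error probability. Our question is: *under a hard budget, which error guarantees can one policy deliver for all judges at once?*

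**Contributions and main results.** Our first result is that no gain is free. If a policy matches the human-only error exponents at one uninformative judge, it cannot exceed them at any judge with full support (Theorem 2). A sacrifice of $\delta$ buys a gain of at most order $\delta$, and this order is attainable (Corollary 2).

Our second result describes the attainable guarantees. For arbitrary composite hypotheses and any number of judges, we define a set $\mathcal E^*$ of exponent profiles by an inequality about one item. If $\mathcal E_K$ is the set attainable by pooling $K$ independent runs of one policy, then
$$\mathcal E^*\subseteq\mathcal E_K\subseteq(1+1/K)\,\mathcal E^* .$$
The policy behind the first inclusion needs no pilot and has an unconditional finite-sample error bound (Theorem 3). The first inclusion can be strict for $K=1$, because postponing escalation can help (Proposition 1).

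Our third result is the exact price of calibration for a single run, in the limit of close hypotheses (Theorem 4). The evaluator chooses how much to gain from each good judge. A convex program then gives the budget that must be lost at each unprofitable judge. The lower bound covers all adaptive policies, and TEMPER meets it at all such judges simultaneously.

**Relation to existing approaches.** Prediction-powered methods mostly optimize variance or expected stopping cost, and to first order neither reflects rare misleading calibration samples. Fixed-budget bandit theory does account for such events, but its actions are not nested and have no report-dependent cost.

**Organization of the paper.** Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the impossibility results, Section 5 the policy, and Section 6 the price of calibration. Section 7 concludes. All proofs are in the e-companion.

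## 2. Literature Review

### 2.1. Prediction-Powered and Active Inference

Prediction-powered inference corrects machine predictions with human labels (Angelopoulos et al. 2023). Zrnic and Candès (2024) choose which labels to buy, and Angelopoulos et al. (2025) minimize variance for given prices. Mani et al. (2025) show that tuning the correction has a finite-sample variance cost. Feng et al. (2026) study certification with estimated judge error rates.

On the sequential side, Csillag et al. (2025) construct prediction-powered e-values. Zhou et al. (2026) optimize the expected number of draws of a betting test. Ao et al. (2026) attain the first-order optimal expected cost while learning a model from a finite family. In our setting, the cost of learning appears in the error exponent itself.

### 2.2. Fixed-Budget Controlled Sensing

For two simple hypotheses and non-nested actions, adaptivity does not improve the fixed-budget exponent (Hayashi 2009, Nitinawarat et al. 2013). Composite problems are harder. In best-arm identification, Komiyama et al. (2022) express the minimax rate as a limit of multistage problems, and Komiyama et al. (2025) give designs that are optimal up to a constant factor. Degenne (2023) shows that oracle rates need not be attainable simultaneously.

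Wang et al. (2024) prove that uniform sampling of two Bernoulli arms cannot be improved everywhere, and Theorem 2 is in that spirit. The case $K=1$ of Corollary 1 is akin to the constant-factor results. Those results cannot identify the price in Theorem 4, which is a vanishing fraction of the exponent.

### 2.3. Online Learning and the Cost of Exploration

Our policy combines exponential weights (Freund and Schapire 1997) with the logic of approachability (Blackwell 1956). Our information quantity is a cost-weighted version of the affinity of several distributions (Matusita 1967). The program in Section 6 resembles the exploration bounds of Lai and Robbins (1985) and Graves and Lai (1997). Their bounds concern cumulative regret, whereas ours concerns an error exponent.

## 3. Model Setup

### 3.1. AI Outputs

An item is a vector $(X,R^1,\dots,R^J)$ in a finite product set $\mathcal Z$. Here $X\in\{0,1\}$ is the human label and $R^j$ is the report of judge $j$. Items are i.i.d. with law $Q$.

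Opening an item costs $c_{\rm data}\ge0$. Revealing $X$ costs $c_{\rm H}>0$, and revealing $R^j$ costs $c_j>0$. Put
$$h=c_{\rm data}+c_{\rm H},\qquad c_{\rm AI}=\min_jc_j,\qquad c_-=c_{\rm data}+\min(c_{\rm H},c_{\rm AI}),\qquad c_+=h+\sum_jc_j .$$

The hypotheses are $H_i:Q\in\mathcal Q_i$ for $i=0,1$, where $\mathcal Q_0$ and $\mathcal Q_1$ are disjoint nonempty sets of strictly positive laws.

Our main case is the *unknown-judge model*. A channel $f=(f_0,f_1)$ gives the law of the report vector for each label. Let $\mathcal F$ be the set of strictly positive channels, and let $Q_{p,f}$ have prevalence $p$ and channel $f$. For $0<p_0<p_1<1$, the model is $\mathcal Q_i=\{Q_{p_i,f}:f\in\mathcal F\}$. A channel is *uninformative* if $f_0=f_1$.

### 3.2. Feasible Policy

**Definition 1 (Budget-$B$ policy).** At each step, a policy stops or makes a query on a new or previously opened item. Its choices may be randomized and may depend on the whole past. Its total cost must be at most $B$ on every sample path.

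Items are paid for when opened. Prepaying for a pool, as in Ham et al. (2026), can only cost more, so our impossibility results cover that case too.

The *record* $o$ of an item is the ordered list of its queries and answers. Let $c(o)$ be its cost, with $c(\emptyset)=0$, and let $Q(o)$ be the probability that an item agrees with those answers. A transcript $\tau$ with final records $o_1,o_2,\dots$ has probability
$$Q(\tau)=\chi(\tau)\prod_nQ(o_n),\tag{1}$$
where the policy factor $\chi$ does not depend on $Q$.

A *protocol* $t$ is a deterministic decision tree for one item that makes at least one query. We write $o\in t$ for its leaves. There are finitely many protocols. The protocol $\mathsf H$ queries only the human, and the *full* protocol queries every source. Define
$$c_t(\nu)=\sum_{o\in t}\nu(o)c(o),\qquad D_t(\nu\Vert Q)=\sum_{o\in t}\nu(o)\log\frac{\nu(o)}{Q(o)} .$$

### 3.3. Attainable Exponents

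A *profile* is a bounded function $E:\mathcal Q_0\cup\mathcal Q_1\to[0,\infty)$. In the unknown-judge model we write $E_i(f)=E(Q_{p_i,f})$.

**Definition 2 (Attainable profile).** A profile belongs to $\mathcal E_K$ if, for each integer $B$, there is a budget-$B$ policy and a test based on $K$ independent runs of it such that
$$\liminf_{B\to\infty}-\frac1{KB}\log \mathbb P_Q(\text{wrong decision})\ge E(Q)\qquad\text{for every }Q\in\mathcal Q_0\cup\mathcal Q_1.$$

The case $K=1$ is the ordinary problem. Larger $K$ describes an audit that is replicated across sites and then pooled.

The benchmark is the human-only test, which labels $\lfloor B/h\rfloor$ items and compares their mean with a threshold $\theta\in(p_0,p_1)$. At every judge, its exponents are
$$r_i(\theta)=\operatorname{kl}(\theta\Vert p_i)/h,$$
where $\operatorname{kl}$ is the Bernoulli KL divergence.

## 4. Limits on the Attainable Exponents

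### 4.1. Information Quantities

Fix a profile $E$ and a weight $s_a\in[0,1]$ for each pair $a=(Q_0,Q_1)\in\mathcal Q_0\times\mathcal Q_1$. Score a record by
$$\ell_a(o)=s_a\big[\log Q_0(o)+E(Q_0)c(o)\big]+(1-s_a)\big[\log Q_1(o)+E(Q_1)c(o)\big].$$

Let $\lambda$ be a finitely supported probability distribution on pairs. It induces a distribution $\omega$ on laws, in which pair $a$ gives mass $\lambda_as_a$ to $Q_0$ and mass $\lambda_a(1-s_a)$ to $Q_1$. The *affinity* of protocol $t$ is
$$A_t(\lambda)=\sum_{o\in t}\exp\Big(\sum_a\lambda_a\ell_a(o)\Big)=\sum_{o\in t}G_\omega(o)\,e^{\gamma c(o)},\tag{2}$$
where
$$G_\omega(o)=\exp\int\log Q(o)\,d\omega,\qquad\gamma=\int E\,d\omega .$$

**Definition 3 (One-item criterion).** A profile belongs to $\mathcal E^*$ if the weights $(s_a)$ can be chosen so that
$$\min_tA_t(\lambda)\le1\qquad\text{for every finitely supported }\lambda.\tag{3}$$

For a single pair, (3) is a Chernoff bound per unit of cost. For a mixture, the geometric mean $G_\omega$ loses mass wherever the laws disagree. They may disagree about the prevalence or about the judge, so (3) measures testing and calibration on one scale.

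### 4.2. Supporting Results

The first lemma shows that revisiting items cannot reduce an affinity faster than the best protocol does.

**Lemma 1 (Affinity of a policy).** *Let $\omega$ be a finitely supported distribution on positive laws, and let $\gamma\ge0$. Suppose $\sum_{o\in t}G_\omega(o)e^{\gamma c(o)}\ge1$ for every protocol $t$. Then every budget-$B$ policy satisfies*
$$\sum_\tau\prod_QQ(\tau)^{\omega(Q)}\ge e^{-\gamma B}.$$

**Lemma 2 (Small errors imply small affinity).** *Suppose a test based on $K$ runs of a budget-$B$ policy has errors at most $e^{-x_0}$ under $Q_0$ and $e^{-x_1}$ under $Q_1$. Then, for some $s\in[0,1]$, the transcript of one run satisfies*
$$\sum_\tau Q_0(\tau)^sQ_1(\tau)^{1-s}\le \kappa B\exp\Big(-\frac{sx_0+(1-s)x_1}{K+1}\Big),$$
*where $\kappa$ depends only on $Q_0$, $Q_1$, $K$ and the prices.*

The third lemma says that data resembling one law $\nu$ commit the policy to one spending plan. That plan must refute every member of the rejected hypothesis.

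**Lemma 3 (One law, one plan).** *Let $E\in\mathcal E_1$ and let $\nu$ be any positive law. There are $i\in\{0,1\}$ and weights $w_t\ge0$ such that*
$$\sum_tw_tc_t(\nu)\le1\qquad\text{and}\qquad E(Q)\le\sum_tw_tD_t(\nu\Vert Q)\quad\text{for all }Q\in\mathcal Q_i .$$

### 4.3. Information-Theoretic Bounds

**Theorem 1 (Necessity of the criterion).** *If $E\in\mathcal E_K$, then $\frac K{K+1}E\in\mathcal E^*$.*

For an uninformative channel with report law $u$, and any $g\in\mathcal F$, put $\Lambda(u,g)=\max_{x,r}\log(u(r)/g_x(r))$.

**Theorem 2 (No free gain).** *Consider the unknown-judge model. Fix $\theta\in(p_0,p_1)$ and an uninformative $u\in\mathcal F$. There are $\kappa,\delta_0>0$, depending only on $p_0,p_1,\theta,h$, with the following property. If $E\in\mathcal E_1$, $0\le\delta\le\delta_0$, and $E_i(u)\ge r_i(\theta)-\delta$ for both $i$, then*
$$E_i(g)\le r_i(\theta)+\kappa\delta\Big(1+\frac{\Lambda(u,g)}{c_{\rm AI}}\Big)\qquad\text{for all }g\in\mathcal F\text{ and both }i.$$

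At $\delta=0$, a policy that does no harm at $u$ gains nothing anywhere. On borderline data with an uninformative judge, such a policy can afford only $o(B)$ AI queries. A good judge looks uninformative on that many queries with probability $e^{-o(B)}$.

## 5. A Tempered Budget-Aware Policy

### 5.1. High Level Description of TEMPER

TEMPER (Tempered Exponential Mixture of Pairs for Escalation and Review) keeps a weight on each pair of competing explanations. A pair has high weight when both members remain plausible relative to the error guarantees promised for them. For each new item, TEMPER uses the protocol with the smallest affinity under the current weights.

With one judge, write $G=G_\omega$. The AI-first protocol then escalates report $r$ exactly when
$$e^{\gamma c_{\rm H}}\sum_xG(r,x)<G(r).$$
With several judges, the best protocol follows by backward induction.

### 5.2. Policy Construction

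Fix $E\in\mathcal E^*$ and weights $(s_a)$ satisfying (3). Let $\mathcal Q_i^B$ contain the laws in $\mathcal Q_i$ whose masses are all at least $B^{-2}$. If one of these sets is empty, announce the other hypothesis.

Otherwise, describe each pair in $\mathcal Q_0^B\times\mathcal Q_1^B$ by the vector
$$\big((\log Q_0(z))_z,\ (\log Q_1(z))_z,\ s_a,\ E(Q_0),\ E(Q_1)\big).$$
Partition these vectors by a grid of side $1/B$, and keep one pair from each occupied cell. Call the resulting set $\mathcal N$. Its size is polynomial in $B$ for a fixed alphabet.

**Algorithm 1 (TEMPER).**

1. Set $\eta=(B\log B)^{-1/2}$ and $S_a=0$ for $a\in\mathcal N$.
2. While at least $c_+$ of the budget remains:
   - set $\lambda_a\propto e^{\eta S_a}$ on $\mathcal N$;
   - apply a protocol minimizing $A_t(\lambda)$ to a new item, and observe its record $o$;
   - add $\ell_a(o)$ to each $S_a$.
3. Let $\tau$ be the transcript, pooled over runs if $K>1$, and let $c(\tau)$ be its cost. Announce the hypothesis with the larger value of
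$$U_i(\tau)=\sup_{Q\in\mathcal Q_i^B}Q(\tau)\,e^{E(Q)c(\tau)} .$$

### 5.3. Feasibility and Optimality

**Theorem 3 (Finite-sample guarantee).** *Let $E\in\mathcal E^*$. There is a constant $\kappa$, depending only on $|\mathcal Z|$, $\sup E$ and the prices, such that for all $K\ge1$, $B\ge2$ and $Q\in\mathcal Q_0^B\cup\mathcal Q_1^B$, TEMPER satisfies*
$$\mathbb P_Q(\text{wrong decision})\le\exp\Big(-K\big[BE(Q)-\kappa\sqrt B\log^{3/2}B\big]\Big).$$

In the unknown-judge model, the guarantee extends to channels with tiny or zero entries. Mixing any channel with the uniform one at weight $1/B$ gives a law in $\mathcal Q_i^B$ for large $B$. It also lowers each transcript probability by at most a constant factor. The single-run error is therefore at most $\exp(-B\inf E+o(B))$ uniformly over all channels.

**Corollary 1 (The attainable region).** *For every $K$,*
$$\mathcal E^*\subseteq\mathcal E_K\subseteq(1+1/K)\,\mathcal E^*,\qquad\text{and}\qquad\bigcap_{K\ge1}\mathcal E_K=\mathcal E^* .$$

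The linear order in Theorem 2 is sharp. Define $s\in(0,1)$ by $\operatorname{logit}\theta=s\operatorname{logit}p_0+(1-s)\operatorname{logit}p_1$, and put $\rho=sr_0(\theta)+(1-s)r_1(\theta)$. Direct calculation gives
$$p_0^sp_1^{1-s}+(1-p_0)^s(1-p_1)^{1-s}=e^{-h\rho}.\tag{4}$$

**Corollary 2 (Linear gain).** *Suppose $g\in\mathcal F$ beats human labeling when it is known, in the sense that some protocol $t$ has*
$$\sum_{o\in t}Q_{p_0,g}(o)^sQ_{p_1,g}(o)^{1-s}e^{\rho c(o)}<1 .$$
*Then there is $\varepsilon>0$ such that, for all small $\delta>0$, the profile equal to $r_i(\theta)+\varepsilon\delta$ at $g$ and to $r_i(\theta)-\delta$ elsewhere belongs to $\mathcal E^*$.*

The gap between $\mathcal E_1$ and $\mathcal E^*$ cannot be removed in general.

**Proposition 1 (Postponed escalation helps).** *There is an instance with two simple hypotheses and one known binary judge in which $\mathcal E_1\ne\mathcal E^*$.*

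The improving policy scores a batch first and then escalates the items that carry the majority report. It beats the Chernoff exponent of every protocol, which cannot happen with the non-nested actions of Section 2.2.

## 6. The Price of Calibration

We now consider a single run in the unknown-judge model, with equal exponents $E_0(f)=E_1(f)=E(f)$. Fix $p\in(0,1)$, set $p_0=p-\Delta/2$ and $p_1=p+\Delta/2$, and let $\Delta\to0$. Since exponents are limits in $B$, the limit in $\Delta$ is taken second.

Choose $\theta$ with $r_0(\theta)=r_1(\theta)=\rho$. Taylor expansion gives
$$s\to\tfrac12,\qquad|\theta-p_i|\sim\frac\Delta2,\qquad h\rho\sim\frac{\Delta^2}{8p(1-p)} .$$
We abbreviate $c_t(f)=c_t(Q_{p,f})$ and $D_t(f\Vert g)=D_t(Q_{p,f}\Vert Q_{p,g})$.

### 6.1. Profitable and Unprofitable Judges

Let $\mathcal V$ be the set of $v\in\mathbb R^{\mathcal Z}$ whose entries sum to $0$ and whose entries with $X=1$ sum to $1$. These are the perturbations of the item law that raise the prevalence at unit rate. Let $v(o)$ be the sum of $v$ over the values that agree with $o$. Define
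$$I_t(f,v)=p(1-p)\sum_{o\in t}\frac{v(o)^2}{Q_{p,f}(o)},\qquad e(f)=\inf_{v\in\mathcal V}\max_t\frac{h\,I_t(f,v)}{c_t(f)} .$$

Here $I_t$ is Fisher information, normalized so that $I_{\mathsf H}=1$. Thus $e(f)$ is the information per unit cost, relative to human labeling, in the least favorable direction.

The direction $v(x,r)=(2x-1)f_x(r)$ has $I_t\le1$ for all $t$ by Cauchy–Schwarz, so $1\le e\le h/c_-$. The function $e$ is continuous, because a small change in $f$ changes every $I_t$ and $c_t$ by a factor near one.

Call $f$ *unprofitable* if some $v\in\mathcal V$ has $hI_t(f,v)<c_t(f)$ for every $t\ne\mathsf H$. The set $\mathcal U$ of such channels is open, and $e=1$ on it. It contains every uninformative channel, since the direction above then makes $I_t$ equal to the probability of a human query.

### 6.2. The Calibration Program

The evaluator chooses a continuous *target* $b:\mathcal F\to\mathbb R$ with $1\le b\le e$, and asks for exponent $b(g)\rho$ at each channel $g$. For $f\in\mathcal U$ and $m=(m_t)_{t\ne\mathsf H}\ge0$, put
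$$\Phi(f,m)=\sum_{t\ne\mathsf H}m_tc_t(f)-h\inf_{v\in\mathcal V}\sum_{t\ne\mathsf H}m_tI_t(f,v).$$
This is the cost of a calibration sample, less the value of what it reveals about the prevalence. The price of calibration is the value of the convex program
$$C_b(f)=\inf\Big\{\Phi(f,m):\ m\ge0,\ \ \sum_{t\ne\mathsf H}m_tD_t(f\Vert g)\ge b(g)-1\ \text{ for all }g\in\mathcal F\Big\}.\tag{5}$$

**Theorem 4 (Exact price of calibration).**

*(i) For every family $E_\Delta\in\mathcal E_1$, every $g\in\mathcal F$ and every neighborhood $V$ of $g$,*
$$\limsup_{\Delta\to0}\ \inf_{V}E_\Delta/\rho\le e(g).$$

*(ii) Suppose $E_\Delta\in\mathcal E_1$ and $\liminf_{\Delta\to0} E_\Delta(g)/\rho\ge b(g)$ for all $g\in\mathcal F$. Then, for every $f\in\mathcal U$ and every neighborhood $V$ of $f$,*
$$\liminf_{\Delta\to0}\ \sup_V\frac{\rho-E_\Delta}{\rho^2}\ge C_b(f).$$

*(iii) There are profiles $E_\Delta\in\mathcal E^*$, attained by TEMPER, such that*
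$$\frac{E_\Delta}\rho\to b\ \text{ locally uniformly on }\mathcal F,\qquad\frac{\rho-E_\Delta}{\rho^2}\to C_b\ \text{ locally uniformly on }\mathcal U,$$
*and $E_\Delta\ge(1-o(1))\rho$ uniformly on $\mathcal F$.*

Part (i) shows that $b=e$ is the largest possible target. The neighborhoods play their usual role in local minimax bounds, excluding policies tuned to isolated channels.

To read (ii) and (iii), let $L=\rho B$, so that the human-only test has error about $e^{-L}$. At an unprofitable channel, TEMPER has exponent
$$B\big(\rho-C_b(f)\rho^2\big)=\rho\,\big(B-C_b(f)L\big)$$
to this order. It is as reliable as a human-only test whose budget is smaller by $C_b(f)L$, and no policy meeting the target loses less. The constant is finite, and it is positive unless $b\equiv1$ (Lemma EC.1). Calibration under a cap therefore costs order $L$.

### 6.3. A Single Judge

**Proposition 2.** *Let $J=1$.*

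*(i) Under $Q_{p,g}$, let $q(R)=\mathbb P(X=1\mid R)$. For any escalation probabilities $\pi(r)\in(0,1]$,*
$$e(g)\ge\frac{h\,p(1-p)}{\big(c_{\rm data}+c_{\rm AI}+c_{\rm H}\,\mathbb E\pi(R)\big)\Big(\operatorname{Var}q(R)+\mathbb E\frac{q(R)(1-q(R))}{\pi(R)}\Big)} .$$

*(ii) For an uninformative channel with report law $u$,*
$$C_b(u)=c_{\rm AI}\inf\big\{n_0+n_1:\ n_0,n_1\ge0,\ \ n_0D(u\Vert g_0)+n_1D(u\Vert g_1)\ge b(g)-1\ \text{ for all }g\in\mathcal F\big\},$$
*where $D$ is the KL divergence.*

The denominator in (i) is the cost–variance product of active inference (Angelopoulos et al. 2025). It shows that $e(g)>1$ for sufficiently accurate judges whenever $c_{\rm AI}<c_{\rm H}$.

In (ii), the optimal calibration runs the judge on $n_xL$ items that a human has already labeled $x$. Querying the AI after the human is useless for a known judge (Ham et al. 2026). For an unknown judge that turns out to be uninformative, it is the cheapest way to calibrate.

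## 7. Conclusion

Under a hard budget, an uncalibrated judge improves error exponents only if the evaluator accepts a loss when the judge is poor. A one-item criterion describes the possible trade-offs, TEMPER realizes them, and program (5) gives the unavoidable loss.

Two questions remain open. At a fixed gap, we determine the single-run region $\mathcal E_1$ only up to a factor of two, and Proposition 1 shows that an exact description must account for postponed escalation. Also, Theorem 4 treats equal error exponents, and we do not know the exact price for unequal ones.

---

# E-Companion

## EC.1. Additional Materials for Section 4

### EC.1.1. Proof of Lemma 1

For a record $o$, consider all deterministic continuations from $o$, including stopping at once. Let $W(o)$ be the minimum over them of the sum of $G_\omega(o')e^{\gamma c(o')}$ over their leaves $o'$. Then:

- $W(\emptyset)=1$, by the hypothesis;
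- $W(o)\le G_\omega(o)e^{\gamma c(o)}$;
- for any query available at $o$, $W(o)$ is at most the sum of $W(o')$ over the resulting records $o'$.

Assign to each partial transcript the value $\chi(\tau)\prod_nW(o_n)$. By the third property, this value is at most the sum of the values of its one-step extensions. The empty transcript has value $1$, and the number of steps is bounded. Summing over complete transcripts and using (1),
$$1\le\sum_\tau\chi(\tau)\prod_nW(o_n)\le e^{\gamma B}\sum_\tau\chi(\tau)\prod_nG_\omega(o_n)=e^{\gamma B}\sum_\tau\prod_QQ(\tau)^{\omega(Q)}.\qquad\square$$

### EC.1.2. Proof of Lemma 2

Group the transcripts of one run into bins by the integer part of $\log(Q_1(\tau)/Q_0(\tau))$. Both laws are positive and there are $O(B)$ queries, so there are $O(B)$ nonempty bins. Associate with a bin $T$ the point
$$y(T)=\big(-\log Q_0(T),\,-\log Q_1(T)\big)\in\mathbb R_+^2 .$$

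Let $\mathbf T$ be a product of $K$ bins. The pooled likelihood ratio varies by a factor of at most $e^K$ on $\mathbf T$. If the test rejects $H_0$ with conditional $Q_0$-probability at least $1/2$ given $\mathbf T$, then $Q_0(\mathbf T)\le2e^{-x_0}$. Otherwise it accepts with conditional $Q_1$-probability at least $e^{-K}/2$, so $Q_1(\mathbf T)\le2e^{K-x_1}$.

Hence no sum of $K$ of the points $y(T)$ lies in the open quadrant
$$O=\{y:\ y_0<x_0',\ y_1<x_1'\},\qquad x_i'=x_i-K-\log2 .$$

We claim that the convex hull of the points misses $O/(K+1)$. If not, move from a common point in direction $(-1,-1)$ to the boundary of the hull. This gives two of the points, $y$ and $y'$, and $\beta\in[0,1]$ with $\beta y+(1-\beta)y'\in O/(K+1)$.

Put $k=\min\{K,\lfloor\beta(K+1)\rfloor\}$. Then $k\le\beta(K+1)$ and $K-k\le(1-\beta)(K+1)$. Since $y,y'\ge0$, we get $ky+(K-k)y'\in O$, a contradiction.

A line separating the hull from $O/(K+1)$ has a nonnegative normal $(s,1-s)$. So every bin satisfies
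$$Q_0(T)^sQ_1(T)^{1-s}\le\exp\Big(-\frac{sx_0'+(1-s)x_1'}{K+1}\Big).$$
Apply Hölder's inequality within each bin and sum over the bins. $\square$

### EC.1.3. Proof of Lemma 3

Run the policies attaining $E$ on items with law $\nu$. Let $N(o,j)$ count the queries to source $j$ on items whose current record is $o$. For a record $o'$ that can result from such a query, let $N(o')$ count the items that reach $o'$, and put $\nu(o'\mid o)=\nu(o')/\nu(o)$.

Given the past, the answer to the query has law $\nu(\cdot\mid o)$. There are $O(B)$ queries, so orthogonality of martingale increments gives
$$N(o')=N(o,j)\,\nu(o'\mid o)+O_{\mathbb P}(\sqrt B).\tag{EC.1}$$

The vector $(N(o,j)/B)_{o,j}$ and the decision range over a compact set. Along a subsequence, they converge jointly in law. Choose a point $(y,d)$ in the support of the limit, and put $i=1-d$.

Define the inflow of $o'$ as $y(o,j)\nu(o'\mid o)$, and the inflow of $\emptyset$ as $y_\emptyset=\sum_jy(\emptyset,j)$. By (EC.1), the outflow $\sum_jy(o,j)$ of each record is at most its inflow. By the budget constraint, the total price of $y$ is at most $1$.

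Consider the randomized rule that, at record $o$, queries $j$ with probability $y(o,j)$ divided by the inflow of $o$, and otherwise stops. This rule is a mixture of protocols. Let $w$ be its mixing weights multiplied by $y_\emptyset$, with $w=0$ if $y_\emptyset=0$.

Under $\nu$, the plan $w$ makes query $(o,j)$ at rate $y(o,j)$. Thus $\sum_tw_tc_t(\nu)\le1$, and the chain rule gives
$$\Gamma:=\sum_tw_tD_t(\nu\Vert Q)=\sum_{o,j}y(o,j)\sum_{o'}\nu(o'\mid o)\log\frac{\nu(o'\mid o)}{Q(o'\mid o)} .$$
By (1),
$$\log\frac{\nu(\tau)}{Q(\tau)}=\sum_{o'}N(o')\log\frac{\nu(o'\mid o)}{Q(o'\mid o)} .$$

Fix $Q\in\mathcal Q_i$ and $\varepsilon>0$. Consider the event that the decision is $d$ and this log-likelihood ratio is at most $B(\Gamma+\varepsilon)$. By (EC.1) and the choice of $(y,d)$, its $\nu$-probability stays bounded away from zero along the subsequence. Its $Q$-probability is therefore at least a constant times $e^{-B(\Gamma+\varepsilon)}$. The decision $d$ is wrong under $Q$, so $E(Q)\le\Gamma+\varepsilon$. $\square$

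### EC.1.4. Proof of Theorem 1

Put $E'=\frac K{K+1}E$ and fix a finite set $F$ of pairs. By Lemma 2, each $a=(Q_0,Q_1)\in F$ has weights $s=s_{a,B}$ such that
$$\sum_\tau Q_0(\tau)^{s}Q_1(\tau)^{1-s}\le\exp\big(-B[sE'(Q_0)+(1-s)E'(Q_1)]+o(B)\big).$$
Pass to a subsequence along which $s_{a,B}\to s_a$ for every $a\in F$.

Let $\lambda$ be supported on $F$. Define $\omega$, $\gamma$ and $A_t(\lambda)$ from $E'$ and $(s_a)$, and define $\omega_B$ from $(s_{a,B})$. Hölder's inequality with weights $\lambda$ gives
$$\sum_\tau\prod_QQ(\tau)^{\omega_B(Q)}\le e^{-\gamma B+o(B)} .\tag{EC.2}$$

Suppose that $A_t(\lambda)>1$ for all $t$. Then $\gamma>0$, because $\sum_{o\in t}G_\omega(o)\le1$. By continuity, there is $\gamma'\in(0,\gamma)$ such that $(\omega_B,\gamma')$ satisfies the hypothesis of Lemma 1 for large $B$. That lemma contradicts (EC.2). So (3) holds for all $\lambda$ supported on $F$.

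For each finite $F$, the valid weight functions form a nonempty closed subset of $[0,1]^{\mathcal Q_0\times\mathcal Q_1}$. These subsets shrink as $F$ grows. By Tychonoff's theorem they have a common point, so $E'\in\mathcal E^*$. $\square$

### EC.1.5. Proof of Theorem 2

We bound $E_0(g)$; the other case is symmetric. On $(p_0,p_1)$, the function $r_1$ has a negative derivative. So, for small $\delta'>\delta$, there is $\theta'=\theta+O(\delta')$ with $r_1(\theta')=r_1(\theta)-\delta'$.

Apply Lemma 3 to $\nu=Q_{\theta',u}$. Under the resulting plan, let $N_{\rm H}$ be the rate of items that receive a human query. Let $N_{\rm AI}$ be the rate of items that receive at least one AI query. Then
$$hN_{\rm H}+c_{\rm AI}N_{\rm AI}\le1 .$$

Under $\nu$, the label is independent of the reports, and hence of the decision to reveal it. Against $Q_{p_i,g}$, the revealed reports of an item add at most $\Lambda(u,g)$ to its log-likelihood ratio. For the index $i$ given by the lemma,
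$$E_i(g)\le N_{\rm H}\operatorname{kl}(\theta'\Vert p_i)+N_{\rm AI}\Lambda(u,g)\qquad\text{for all }g\in\mathcal F.\tag{EC.3}$$

Taking $g=u$ gives
$$r_i(\theta)-\delta\le hN_{\rm H}\,r_i(\theta')\le r_i(\theta').$$
This excludes $i=1$. With $i=0$, it yields
$$c_{\rm AI}N_{\rm AI}\le1-\frac{r_0(\theta)-\delta}{r_0(\theta')}=O(\delta').$$
Substitute this in (EC.3), use $r_0(\theta')=r_0(\theta)+O(\delta')$, and let $\delta'\downarrow\delta$. $\square$

## EC.2. Additional Materials for Section 5

### EC.2.1. Proof of Theorem 3

Consider one run. It opens at most $B/c_-$ items and spends between $B-c_+$ and $B$. For pairs in $\mathcal Q_0^B\times\mathcal Q_1^B$, all scores lie in an interval of length $M=2\log B+c_+\sup E$. Also $\log|\mathcal N|=O(\log B)$.

Let $\lambda^n$ be the weights used for item $n$, and put $\bar\ell_n=\sum_a\lambda^n_a\ell_a(o_n)$. By Hoeffding's lemma, item $n$ increases $\log\sum_{a\in\mathcal N}e^{\eta S_a}$ by at most $\eta\bar\ell_n+\eta^2M^2/8$. On every path, therefore,
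$$\max_{a\in\mathcal N}S_a\le\sum_n\bar\ell_n+\frac{\log|\mathcal N|}\eta+\frac{\eta M^2B}{8c_-}.$$

The scores of two pairs in one grid cell differ by at most $(1+c_++M)/B$. Hence, with $S_a=\sum_n\ell_a(o_n)$ for every pair,
$$\sup_{a\in\mathcal Q_0^B\times\mathcal Q_1^B}S_a\le\sum_n\bar\ell_n+R_B,\qquad R_B=O(\sqrt B\log^{3/2}B).$$

By (3), after any history, the values $e^{\bar\ell_n}$ sum to at most $1$ over the possible records of the next item. Induction on the transcript tree gives $\sum_\tau\exp(\sum_n\bar\ell_n)\le1$. Thus
$$\sum_\tau\sup_ae^{S_a(\tau)}\le e^{R_B}.$$
For $K$ pooled runs the scores add, and the bound becomes $e^{KR_B}$.

The policy is deterministic. So $e^{S_a(\tau)}$ is a weighted geometric mean of $Q_0(\tau)e^{E(Q_0)c(\tau)}$ and $Q_1(\tau)e^{E(Q_1)c(\tau)}$. It follows that $\min(U_0,U_1)\le\sup_ae^{S_a}$.

If $Q\in\mathcal Q_i^B$ and the decision is wrong, then $U_i=\min(U_0,U_1)$. Therefore
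$$\mathbb P_Q(\text{wrong decision})\le e^{-KE(Q)(B-c_+)}\sum_\tau\min\big(U_0(\tau),U_1(\tau)\big)\le e^{-KE(Q)(B-c_+)+KR_B}.\qquad\square$$

### EC.2.2. Proofs of Corollaries 1 and 2

*Corollary 1.* Every $Q\in\mathcal Q_i$ lies in $\mathcal Q_i^B$ for large $B$, so the inclusions follow from Theorems 3 and 1.

Suppose $E\in\mathcal E_K$ for all $K$. The sets of weight functions satisfying (3) for $\frac K{K+1}E$ are nonempty, compact and decreasing in $K$. A common point satisfies (3) for $E$ by continuity. $\square$

*Corollary 2.* Use the same weight $s$ for all pairs. By (4), $A_{\mathsf H}(\lambda)=e^{h(\gamma-\rho)}$.

If $\omega$ puts mass at least $\varepsilon$ on channels other than $g$, then $\gamma\le\rho+\varepsilon\delta-\varepsilon\delta=\rho$. So $A_{\mathsf H}\le1$. Otherwise,
$$G_\omega(o)\le Q_{p_0,g}(o)^{s-\varepsilon}\,Q_{p_1,g}(o)^{1-s-\varepsilon}\qquad\text{and}\qquad\gamma\le\rho+\varepsilon\delta .$$
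For small $\varepsilon$ and all $\delta\le1$, the protocol in the hypothesis then has $A_t<1$. $\square$

### EC.2.3. Proof of Proposition 1

Take $p_1=1-p_0>1/2$ and a binary judge that errs with probability $\varepsilon\in(0,1/2)$ on each label. Put
$$q=Q_1(R=1)=\tfrac12+(1-2\varepsilon)(p_1-\tfrac12),\qquad A_R=2\sqrt{q(1-q)},\qquad A_X=2\sqrt{p_0p_1}.$$
Then $A_X<A_R<1$. Choose prices with $c_{\rm data}+c_{\rm AI}=\log(1/A_R)$ and $c_{\rm H}=\log(A_R/A_X)$, and with $c_{\rm AI}$ small.

Write $A_t(s,\gamma)=\sum_{o\in t}Q_0(o)^sQ_1(o)^{1-s}e^{\gamma c(o)}$. Let $\gamma_t$ be the largest $\gamma$ with $\min_sA_t(s,\gamma)\le1$. A constant profile lies in $\mathcal E^*$ exactly when its value is at most $\gamma^*=\max_t\gamma_t$.

Let $t_r$ be the protocol that scores the item and escalates exactly when $R=r$. Direct calculation gives
$$A_{t_1}(\tfrac12,1)=1,\qquad\partial_sA_{t_1}(\tfrac12,1)=\tfrac12\big[\operatorname{logit}q-(1-2\varepsilon)\operatorname{logit}p_1\big]<0.$$
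The sign follows from strict convexity of the logit on $[1/2,1)$. Hence $\gamma_{t_1}=\gamma_{t_0}>1$, and this value does not depend on $c_{\rm AI}$.

The AI-only protocol has $\gamma_t=1$. Every remaining protocol always queries the human, so it has $\gamma_t\le\log(1/A_X)/h$. This bound tends to $1$ as $c_{\rm AI}\to0$. Thus $\gamma^*=\gamma_{t_1}$.

Choose $s_1$ with $A_{t_1}(s_1,\gamma^*)=1$. Then $A_{t_1}(s_1,1)<1$, so convexity in $s$ gives $s_1>1/2$. The terms
$$\mu(o)=Q_0(o)^{s_1}Q_1(o)^{1-s_1}e^{\gamma^*c(o)}$$
form a probability law on the leaves of $t_1$, and
$$\mu(R=0)=q^{s_1}(1-q)^{1-s_1}A_R^{-\gamma^*}>\tfrac12 .$$

Now use the following policy. Score $n$ items, where $n$ is the largest odd integer at most $B/c_+$. If the majority report is $r$, complete these items according to $t_r$. Continue with $t_r$ on new items while at least $c_+$ remains, and choose the hypothesis with the larger likelihood.

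The two errors sum to $\sum_\tau\min(Q_0(\tau),Q_1(\tau))$. Bounding the minimum by $Q_0^{s_1}Q_1^{1-s_1}$, the transcripts with majority $1$ contribute at most
$$e^{-\gamma^*(B-c_+)}\,\mu^{\otimes n}(\text{the majority report is }1).$$
The last factor is exponentially small in $B$, by Hoeffding's inequality. The transcripts with majority $0$ are symmetric. Both exponents therefore exceed $\gamma^*$. $\square$

## EC.3. Additional Materials for Section 6

### EC.3.1. Regularity of the Price

**Lemma EC.1.** *The function $C_b$ is finite, nonnegative and continuous on $\mathcal U$. It is positive unless $b\equiv1$.*

*Proof.* Fix $f\in\mathcal U$. There are a neighborhood $V\subseteq\mathcal U$ of $f$, a direction $v$ and $\sigma>0$ such that $c_t-hI_t(\cdot,v)\ge\sigma$ on $V$ for all $t\ne\mathsf H$. Hence $\Phi(\cdot,m)\ge\sigma\sum_tm_t$ on $V$. This proves nonnegativity. It also proves positivity when some $b(g)>1$, since that constraint bounds $\sum_tm_t$ away from zero.

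The constraints in (5) with $g\in V$ are vacuous, because $b=1$ there. For $f'$ in a smaller neighborhood and $g\notin V$, Pinsker's inequality gives $D_{\rm full}(f'\Vert g)\ge d$ for some $d>0$. Since $b$ is bounded, a fixed multiple of the full protocol is feasible. Thus $C_b$ is bounded near $f$, and only $m$ in a bounded set matter.

Let $f'$ and $f''$ lie near $f$, with probabilities within a factor $1\pm\xi$ of each other. Then $\Phi(f',m)-\Phi(f'',m)=O(\xi)$. Writing a divergence as a cross-entropy minus an entropy gives, uniformly in $g$,
$$D_t(f''\Vert g)\ge(1-\xi)D_t(f'\Vert g)-O(\xi).$$
A plan feasible at $f'$ therefore violates the constraints at $f''$ by at most $O(\xi)$. Adding $O(\xi)$ of the full protocol repairs it at cost $O(\xi)$. Exchanging $f'$ and $f''$ proves continuity. $\square$

### EC.3.2. Proof of Theorem 4(i) and (ii)

For a channel $f$, apply Lemma 3 to $\nu=Q_{\theta,f}$. This gives an index $i$ and a plan $w$, both depending on $\Delta$.

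For fixed $v\in\mathcal V$ and small $\Delta$, the law $Q^v=\nu+(p_i-\theta)v$ belongs to $\mathcal Q_i$, and its channel tends to $f$. Moreover,
$$D_{\mathsf H}(\nu\Vert Q^v)=h\rho\ \text{ exactly},\qquad D_t(\nu\Vert Q^v)=h\rho\,\big(I_t(f,v)+o(1)\big).\tag{EC.4}$$

*Part (i).* Take $f=g$. Lemma 3 and (EC.4) give
$$E_\Delta(Q^v)/\rho\le\max_t\frac{hI_t(g,v)}{c_t(g)}+o(1).$$
Let $\Delta\to0$ and take the infimum over $v$.

*Part (ii).* Suppose that, along a subsequence, $E_\Delta\ge\rho-C'\rho^2$ on $V$ for some $C'<C_b(f)$. Put $m_t=w_t/\rho$ for $t\ne\mathsf H$. The budget constraint gives
$$hw_{\mathsf H}\le1-\rho\sum_{t\ne\mathsf H}m_tc_t(\nu).$$
Combining this with Lemma 3 at $Q^v$ and (EC.4), we obtain, for each fixed $v$,
$$\sum_{t\ne\mathsf H}m_t\big(c_t(f)-hI_t(f,v)+o(1)\big)\le C'.$$

Choosing a direction $v$ that witnesses $f\in\mathcal U$ shows that $m$ is bounded. Pass to a further subsequence with $m\to m^*$. The display holds for every $v$, so $\Phi(f,m^*)\le C'$.

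Next, fix $g\in\mathcal F$. Lemma 3 at $Q_{p_i,g}$, together with $hw_{\mathsf H}\le1$, gives
$$E_\Delta(g)/\rho\le1+\sum_{t\ne\mathsf H}m_tD_t(f\Vert g)+o(1).$$
So $m^*$ is feasible in (5), which contradicts $C'<C_b(f)$. $\square$

### EC.3.3. Proof of Theorem 4(iii)

Fix $\varepsilon\in(0,1)$ and compact sets $\mathcal K\subset\mathcal F$ and $\mathcal K'\subseteq\mathcal K\cap\mathcal U$. Define
$$E(f)=\begin{cases}\rho-(C_b(f)+\varepsilon)\rho^2,&f\in\mathcal K',\\(1-\varepsilon)\,b(f)\,\rho,&f\in\mathcal K\setminus\mathcal K',\\(1-\varepsilon)\,\rho,&f\notin\mathcal K.\end{cases}\tag{EC.5}$$
We show that, for small $\Delta$, this profile satisfies (3) with the weight $s$ from (4) for every pair.

Suppose not. Then, along a sequence $\Delta\to0$, there are mixtures $\lambda$ with $A_t(\lambda)>1$ for all $t$. Let $\omega$, $G=G_\omega$ and $\gamma=O(\rho)$ be as in (2). Since $A_{\mathsf H}=e^{h(\gamma-\rho)}$, we have
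$$\gamma>\rho.\tag{EC.6}$$

*Step 1: the mixture concentrates.* Let $\bar\nu=\int Q\,d\omega$ and $\varphi(x,y)=x\log(x/y)-x+y$. We use the standard bounds
$$\varphi(x,y)\ge(\sqrt x-\sqrt y)^2,\qquad\varphi(x,y)\ge\frac{(x-y)^2}{2\max(x,y)} .$$

Because $G$ is a geometric mean,
$$\int\varphi(G(o),Q(o))\,d\omega=\bar\nu(o)-G(o)\ge0.$$
Put $\varphi_t(Q)=\sum_{o\in t}\varphi(G(o),Q(o))$. Expanding $e^{\gamma c(o)}$ in the inequality $A_t>1$ gives
$$\int\varphi_t\,d\omega=1-\sum_{o\in t}G(o)\le\gamma\,c_t(\bar\nu)+O(\rho^2).\tag{EC.7}$$

Pass to a subsequence with $\bar\nu\to\nu_*$. This law has prevalence $p$ and some channel $f_*$, possibly with zero entries. By (EC.7), $G(o)\to\nu_*(o)$ for every record.

Apply (EC.7) to the full protocol and use the first bound on $\varphi$. For every fixed neighborhood $N$ of $f_*$,
$$\omega(N^c)=O(\rho),\tag{EC.8}$$
where we identify a set of channels with the set of laws having those channels.

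If $f_*\notin\mathcal K$, then $\gamma/\rho\to1-\varepsilon$, contradicting (EC.6). So $f_*\in\mathcal K$, and $\nu_*$ is positive.

*Step 2: testing and calibration contributions.* Fix $\xi>0$, and take $N$ small enough depending on $\xi$. Let $\omega_i$ be the mass of $N\cap\mathcal Q_i$, and let $\bar Q_i$ be the $\omega$-mean of $Q$ on that set. Then $\omega_i\to1/2$, and
$$v=(\bar Q_1-\bar Q_0)/\Delta\in\mathcal V .$$
By Jensen's inequality,
$$\int_N(Q(o)-G(o))^2\,d\omega\ge\sum_i\omega_i\big(\bar Q_i(o)-G(o)\big)^2\ge\frac{\omega_0\omega_1}{\omega_0+\omega_1}\Delta^2v(o)^2 .$$

The second bound on $\varphi$, together with $h\rho\sim\Delta^2/(8p(1-p))$, now gives
$$\int_N\varphi_t\,d\omega\ge(1-\xi)\,h\rho\,I_t(f_*,v)$$
for small $\Delta$. Substituting in (EC.7), we obtain, for every $t$,
$$(1-\xi)\,hI_t(f_*,v)+\frac1\rho\int_{N^c}\varphi_t\,d\omega\le\frac\gamma\rho\,c_t(f_*)+o(1).\tag{EC.9}$$

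*Step 3: the case $f_*\notin\mathcal K'$.* By (EC.5), (EC.8) and continuity of $b$,
$$\limsup\gamma/\rho\le(1-\varepsilon)b(f_*)\le(1-\varepsilon)e(f_*).$$
Drop the integral in (EC.9), divide by $c_t(f_*)$, and maximize over $t$. This gives $(1-\xi)e(f_*)\le(1-\varepsilon)e(f_*)$, which is false for $\xi<\varepsilon$.

*Step 4: the case $f_*\in\mathcal K'$.* Write $C=C_b(f_*)$ and make three choices in order:

- a plan $m$ feasible in (5) at $f_*$, with $\Phi(f_*,m)\le C+\varepsilon/4$;
- $\xi\in(0,1)$ with $\xi\sum_tm_tc_t(f_*)\le\varepsilon/4$;
- $N\subseteq\mathcal U$ as in Step 2, with $C_b\ge C-\varepsilon/4$ on $N$, using Lemma EC.1.

For small $\Delta$, (EC.5) gives $E\le\rho-(C+\frac34\varepsilon)\rho^2$ on $N$, and $E\le b\rho$ everywhere. By (EC.8),
$$\frac{\gamma-\rho}{\rho^2}\le-C-\frac{3\varepsilon}4+\frac1\rho\int_{N^c}(b-1)\,d\omega+o(1).\tag{EC.10}$$
The right side is bounded, so (EC.6) implies $\gamma/\rho\to1$.

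We have $G(o)/\nu_*(o)\to1$, and $Q_{p_i,g}(o)/Q_{p,g}(o)\to1$ uniformly in $g$. Separating the nonnegative cross-entropy term of $\varphi_t$ gives
$$\varphi_t(Q_{p_i,g})\ge(1-o(1))D_t(f_*\Vert g)-o(1)$$
uniformly in $g\in\mathcal F$. Since $m$ is feasible and $b$ is bounded,
$$\sum_tm_t\varphi_t(Q_{p_i,g})\ge b(g)-1-o(1)$$
uniformly as well.

Integrate over $N^c$, and use (EC.8) and (EC.9):
$$\begin{aligned}\frac1\rho\int_{N^c}(b-1)\,d\omega&\le\sum_tm_t\big[c_t(f_*)-(1-\xi)hI_t(f_*,v)\big]+o(1)\\&\le(1-\xi)\Phi(f_*,m)+\xi\sum_tm_tc_t(f_*)+o(1)\\&\le C+\frac\varepsilon2+o(1).\end{aligned}$$
Then (EC.10) gives $\gamma<\rho$ for small $\Delta$, contradicting (EC.6). Hence the profile (EC.5) belongs to $\mathcal E^*$ for all small $\Delta$.

*Step 5: removing the approximations.* Take $\varepsilon=1/k$ and compact exhaustions $\mathcal K_k$ of $\mathcal F$ and $\mathcal K_k'\subseteq\mathcal K_k$ of $\mathcal U$. Choose $\Delta_k\downarrow0$ such that, for $\Delta\le\Delta_k$, the $k$th profile lies in $\mathcal E^*$ and
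$$\rho\,\Big(1+\max_{\mathcal K_k'}C_b\Big)\le\frac1k .$$
Use the $k$th profile for $\Delta\in(\Delta_{k+1},\Delta_k]$. The three convergence claims follow from (EC.5), and Theorem 3 shows that TEMPER attains each profile. $\square$

### EC.3.4. Proof of Proposition 2

*Part (i).* Scoring an item and escalating it with probability $\pi(R)$ is a mixture of protocols, with weights $w_t$ summing to one. The statistic
$$Y=q(R)+\mathbf 1\{\text{escalated}\}\,\frac{X-q(R)}{\pi(R)}$$
has conditional mean $X$ given the item. Its variance is the second factor in the stated denominator.

For every $v\in\mathcal V$, unbiasedness gives
$$\sum_tw_t\sum_{o\in t}v(o)\big(Y(o)-p\big)=1 .$$
By Cauchy–Schwarz, $\sum_tw_tI_t(g,v)\ge p(1-p)/\operatorname{Var}Y$. Finally, $\max_tI_t/c_t\ge\sum_tw_tI_t/\sum_tw_tc_t$, and $\sum_tw_tc_t$ is the first factor in the denominator.

*Part (ii).* Given a plan $m$, let $n_x$ be its rate of AI queries on items whose label is $x$. Revealing the label of every scored item can only increase the divergence, so
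$$\sum_tm_tD_t(u\Vert g)\le n_0D(u\Vert g_0)+n_1D(u\Vert g_1).$$
For the direction $v(x,r)=(2x-1)u(r)$, the information $I_t(u,v)$ is the probability of a human query. Hence
$$\Phi(u,m)\ge c_{\rm AI}(n_0+n_1).$$

Now consider the two protocols that query the human first and then query the judge exactly when $X=x$, for $x=0,1$. They satisfy $I_t\ge1$ in every direction, so both inequalities are equalities for plans built from them. Such plans realize every pair $(n_0,n_1)$, which proves the formula. $\square$
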